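# A Dvoretzky–Kiefer–Wolfowitz Inequality under Negative Regression Dependence, with Confidence Bounds for the Proportion of False Nulls

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Farcomeni (2007) used the Dvoretzky–Kiefer–Wolfowitz–Massart inequality to obtain a lower confidence bound for the proportion of false nulls among independent tests. We ask whether this bound survives negative dependence. For $m$ uniform, negatively regression dependent $p$-values, we prove that each one-sided deviation of the empirical distribution exceeds $\lambda/\sqrt m$ with probability at most $\min\{6,\ 1+1.5/\lambda+3/\lambda^2\}e^{-2\lambda^2}$. This holds for every $m$, and both the exponent and the leading constant 1 are optimal. Hence, when the null $p$-values are negatively regression dependent, the confidence bound needs only a small correction. At confidence levels of 75% or more it needs none once $m$ exceeds a universal constant. Under negative association alone, no such inequality holds.

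*Key words:* empirical distribution, false discovery proportion, multiple testing, negative dependence, reflection principle

## 1. Introduction and motivation

Farcomeni (2007) lists several testing problems in which the statistics are negatively dependent, including multinomial, Dirichlet and permutation models. The same paper proposes an estimator of the proportion of false nulls that is conservative with high probability under independence. Its simulations show that the resulting procedure can lose control of the false discovery rate under positive correlation. The behaviour of the estimator under negative dependence is not studied.

The question depends on whether the Dvoretzky–Kiefer–Wolfowitz–Massart (DKWM) inequality extends to negatively dependent samples. Negative dependence reduces the variance of the empirical distribution at each point. It can also weaken the correlation between nearby points, and so increase the supremum.

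We show that under negative regression dependence the second effect costs only a bounded factor, which tends to one in the tail. No exchangeability, stationarity or decay of correlations is assumed. Under negative association the second effect can destroy the inequality.

Section 1.1 gives the background and section 2 the dependence conditions. The inequalities are stated in section 3 and applied in section 4. The main proofs are in the appendices.

### 1.1. Background

For $p$-values $p_1,\dots,p_m$, let $N(t)=\sum_i1_{\{p_i\le t\}}$, $\hat G(t)=N(t)/m$, and
$$D^+=\sup_{0\le t\le1}\{\hat G(t)-t\},\qquad D^-=\sup_{0\le t\le1}\{t-\hat G(t)\}.$$
For independent uniforms, Dvoretzky *et al.* (1956) proved that $\Pr(D^\pm>\lambda/\sqrt m)\le Ce^{-2\lambda^2}$. Massart (1990) obtained $C=1$ whenever the bound is at most $1/2$, and Reeve (2024) removed that restriction by a martingale argument. By Smirnov's limit theorem, the probability tends to $e^{-2\lambda^2}$ as $m\to\infty$.

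Suppose $M_0$ hypotheses are true, and let $a=1-M_0/m$. The estimator in section 4.1 of Farcomeni (2007) can be written as
$$\hat a=\max\Big\{0,\ \sup_{0\le s<1}\frac{\hat G(s)-s-\varepsilon_m}{1-s}\Big\},\tag{1}$$
with $\varepsilon_m=\sqrt{\log(2/\alpha_1)/(2m)}$ for confidence level $1-\alpha_1$. Related bounds under independence appear in Genovese & Wasserman (2004) and Meinshausen & Rice (2006).

#### 1.1.1. Dependent test statistics

Under either condition of section 2, Hoeffding's bound holds for $\hat G(t)$ at each fixed $t$ (Panconesi & Srinivasan, 1997). A union bound over a grid then gives $e^{-2\lambda^2}$ times a factor of order $\lambda\sqrt m$, so the band has width of order $\sqrt{\log m/m}$. We know of no earlier bound for general negatively regression dependent samples with a factor free of $m$.

The closest work in multiple testing is Chi *et al.* (2024), who bound the error of the Simes and Benjamini–Hochberg procedures under negative dependence. Those bounds concern lines through the origin, and do not control fluctuations of order $m^{-1/2}$. Garbe & Vondrák (2018) prove concentration around the mean for Lipschitz functions of binary variables under a stronger regression condition. DKWM-type inequalities for Markov chains are given by Kontorovich & Weiss (2014) and Jerison (2026).

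## 2. Assumptions on the dependence

**Definition 1 (Negative regression dependence).** *A random vector $X$ is NRD if, for each $i$, the conditional laws $\mu_{i,s}$ of $(X_l)_{l\ne i}$ given $X_i=s$ can be chosen so that $\int g\,d\mu_{i,s}$ is non-increasing in $s$ for every bounded, measurable, coordinate-wise non-decreasing $g$.*

This condition is due to Block *et al.* (1985), and the name follows Chi *et al.* (2024). It is the negative counterpart of the regression condition of Benjamini & Yekutieli (2001). Only one coordinate at a time is conditioned on.

Examples include normal vectors with non-positive correlations, and multinomial, multivariate hypergeometric and Dirichlet vectors. The class is closed under taking subvectors, joining independent vectors, and applying monotone maps of a common direction to the coordinates. It therefore contains the one-sided $p$-values from these models.

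It is enough to consider uniform marginals. If $X_i$ has distribution function $F_i$, draw $U_i$ uniformly from $[F_i(X_i-),F_i(X_i)]$ using independent randomizations. The $U_i$ are uniform. They are also NRD, because conditioning on $U_i=s$ fixes $X_i=F_i^{-1}(s)$.

**Definition 2 (Negative association).** *A random vector is negatively associated if any two bounded non-decreasing functions of disjoint sets of coordinates have non-positive covariance.*

This notion was studied by Joag-Dev & Proschan (1983). It is not implied by NRD (see Su & Hu, 2026).

## 3. Uniform deviations under negative regression dependence

Write
$$\mathrm{kl}(z,c)=z\log\frac zc+(1-z)\log\frac{1-z}{1-c},\qquad K_\varepsilon=\inf_{\varepsilon<c<1}\mathrm{kl}(c-\varepsilon,c).$$
Pinsker's inequality gives $K_\varepsilon\ge2\varepsilon^2$.

**Theorem 1.** *Let $p_1,\dots,p_m$ be NRD and uniform on $[0,1]$. Let $0<\varepsilon<1$ and $\lambda=\varepsilon\sqrt m$. For either sign,*
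$$\Pr(D^\pm>\varepsilon)\le\Big(1+\frac{3}{2\lambda}+\frac3{\lambda^2}\Big)e^{-mK_\varepsilon}.\tag{2}$$
*In particular, $\Pr(D^\pm>\varepsilon)\le6e^{-2m\varepsilon^2}$.*

The proof is in appendix A. By the reduction in section 2, the same bounds hold for NRD variables with any common marginal distribution.

The independent case shows that the exponent 2 and the leading constant 1 cannot be improved. Some additional factor is necessary, since the NRD pair $(U,1-U)$ has $D^+>1/4$ almost surely. We do not claim that 6 is the best uniform constant.

For large $m$, the term of order $1/\lambda$ can be removed.

**Theorem 2.** *Under the assumptions of theorem 1,*
$$\Pr(D^\pm>\lambda/\sqrt m)\le\{1+\lambda^{-2}+O(m^{-1/2})\}e^{-2\lambda^2},$$
*uniformly over the joint law and over $\lambda$ in compact subsets of $(0,\infty)$.*

The proof is in appendix B.

Martingale maximal inequalities do not carry over to NRD samples. Even the Simes inequality fails for negatively correlated normals (see Chi *et al.*, 2024). We instead rescale the boundary until crossing it is no longer rare, and follow the law of the first crossing time $\tau$ along the way. Under independence this law satisfies an exact differential equation. Under NRD it satisfies the corresponding inequality, provided crossings are weighted by a non-increasing multiple of $(1-\tau)/\tau$. The result is a weighted reflection principle, from which we then remove the weight.

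The regression condition cannot be replaced by negative association.

**Proposition 1.** *For every $\lambda>0$, the supremum of $\Pr(D^+>\lambda/\sqrt m)$ over negatively associated uniform $p$-values tends to 1 as $m\to\infty$.*

The construction is in appendix C.

## 4. Estimating the proportion of false nulls

Let $\Gamma(t)$ be the false discovery proportion when all $p_i\le t$ are rejected.

**Theorem 3.** *Suppose the null $p$-values are NRD and satisfy $\Pr(p_i\le t)\le t$ for all $t\in[0,1]$. The other $p$-values may be arbitrary. Use $\varepsilon_m=\lambda/\sqrt m$ in (1), where either*

1. *$\{1+3/(2\lambda)+3/\lambda^2\}e^{-2\lambda^2}\le\alpha_1$; or*
2. *$2e^{-2\lambda^2}=\alpha_1\le1/4$ and $m\ge m_0$, where $m_0$ is a universal constant.*

*Then, with probability at least $1-\alpha_1$,*
$$\hat a\le a\qquad\text{and}\qquad\Gamma(t)\le\frac{(1-\hat a)t+\varepsilon_m}{\hat G(t)}\quad\text{whenever }\hat G(t)>0.$$

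*Proof.* Let $N_0(t)$ count the null $p$-values not exceeding $t$. Suppose that $N_0(t)\le M_0t+m\varepsilon_m$ for all $t$. Then $\hat G(t)\le a+(1-a)t+\varepsilon_m$, and both conclusions follow.

This event is certain if $M_0=0$. Otherwise, the uniforms of section 2 satisfy $U_i\le p_i$ for the true nulls. The event can therefore fail only if their upper deviation exceeds $\lambda_0/\sqrt{M_0}$, where $\lambda_0=\lambda\sqrt{m/M_0}\ge\lambda$. Case 1 follows from theorem 1.

In case 2, $\lambda_0^2\ge(\log 8)/2>1$. If $\lambda_0\ge3$, the factor in (2) is less than 2. If $\lambda_0<3$, then $M_0>m/9$, and the factor in theorem 2 is less than 2 once $m$ exceeds a universal constant. ∎

Case 2 is the original estimator without any correction. We have not computed $m_0$. Case 1 holds for every $m$, and Table 1 shows its cost.

Table 1. *Values of $\sqrt m\,\varepsilon_m$*

| $\alpha_1$ | 0.10 | 0.05 | 0.01 |
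|---|---|---|---|
| Original choice, for independent tests | 1.22 | 1.36 | 1.63 |
| Case 1, for NRD nulls | 1.35 | 1.46 | 1.69 |

The bound on $\Gamma$ also applies at data-dependent thresholds. For a plug-in threshold $T$ with $(1-\hat a)T\le\alpha\hat G(T)$ and $\hat G(T)>0$, it reads $\Gamma(T)\le\alpha+\varepsilon_m/\hat G(T)$.

## Appendix A

### Proof of theorem 1

Throughout, $p_1,\dots,p_m$ are uniform and NRD. Put $\omega(t)=t/(1-t)$ and $V(t)=t(1-t)$.

Let $\mathcal J\subseteq\{0,\dots,m\}$, and let $(c_j)_{j\in\mathcal J}$ be positive and strictly increasing. For $\rho>0$ such that every $t_j=\rho c_j$ is less than 1, define the *lower index* and the *upper index* by
$$T_\rho=\min\{j\in\mathcal J:N(t_j)\le j\}\qquad\text{and}\qquad T_\rho=\min\{j\in\mathcal J:N(t_j)\ge j\},$$
respectively. An empty minimum is $\infty$, and all weights vanish at $\infty$. Set
$$\pi_j(\rho)=\Pr(T_\rho=j),\qquad d_j(\rho)=\frac{mt_j-j}{1-t_j}.$$

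**Lemma 1.** *The functions $\pi_j$ are locally absolutely continuous, and the following holds for almost every $\rho$. If $w_j\ge0$ and $w_j\omega(t_j)$ is non-increasing in $j$, then the lower index satisfies*
$$\rho\sum_jw_j\pi_j'(\rho)\le-\sum_jw_jd_j(\rho)\pi_j(\rho).\tag{3}$$
*The upper index satisfies the reverse inequality.*

*Proof.* We first exclude simultaneous crossings. For $l\ne i$, the function $F(t\mid s)=\mu_{i,s}(p_l\le t)$ is non-decreasing in both arguments. For $\gamma>0$, the atom of $F(\cdot\mid s)$ at $\gamma s$ is at most the jump at $s$ of the monotone function $s\mapsto F(\gamma s\mid s)$. It therefore vanishes for all but countably many $s$. Hence the numbers $p_i/c_j$ are almost surely distinct.

Fix $i$ and $\rho$. Let $T(s,y)$ be the index when $p_i=s$ and the remaining $p$-values equal $y$. Put
$$\delta_{ij}(y)=w_{T(t_j+,y)}-w_{T(t_j,y)}.$$
As $\rho$ increases through $p_i/c_j$, the variable $w_{T_\rho}$ changes by $-\delta_{ij}$. Summing these changes and using the uniformity of $p_i$ gives absolute continuity, together with
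$$\rho\sum_jw_j\pi_j'(\rho)=-\sum_i\sum_jt_j\int\delta_{ij}\,d\mu_{i,t_j}\tag{4}$$
for almost every $\rho$. By linearity, the exceptional set does not depend on $w$.

Now define
$$\psi(s,y)=\min\{s\,w_T,\ (1-s)\,w_T\,\omega(t_T)\},\qquad T=T(s,y),$$
with $\psi=0$ if $T=\infty$. The first term is the minimum when $s\le t_T$, and the second is the minimum when $s\ge t_T$. This function has three properties.

(a) It vanishes at $s=0$ and $s=1$. Between consecutive points of $\{0,1\}\cup\{t_j\}$ it is affine in $s$, with slope
$$w_T\{1_{\{s\le t_T\}}-\omega(t_T)1_{\{s>t_T\}}\}.$$

(b) Its jump at $t_j$ is $t_j\delta_{ij}(y)$. Indeed, moving $s$ across $t_j$ changes only the count $N(t_j)$. If $T$ changes, both of its values are therefore at least $j$, and the first term gives both one-sided limits.

(c) It is non-decreasing in $y$ for the lower index, and non-increasing for the upper index. Indeed, both $w_j$ and $w_j\omega(t_j)$ are non-increasing in $j$. Increasing $y$ can only decrease the lower index and increase the upper one.

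List the points $0$, $t_j$, $t_j+$ $(j\in\mathcal J)$ and $1$ in order as $s_0,\dots,s_L$. To a step from $t_j$ to $t_j+$, attach the measure $\nu_l=\mu_{i,t_j}$. To any other step, attach the average $\nu_l$ of $\mu_{i,s}$ over $(s_{l-1},s_l)$. By NRD, the sequence $\nu_1,\dots,\nu_L$ is stochastically non-increasing. Summation by parts gives
$$I_i:=\sum_{l=1}^L\int\{\psi(s_l,\cdot)-\psi(s_{l-1},\cdot)\}\,d\nu_l=\sum_{l=1}^{L-1}\int\psi(s_l,\cdot)\,d(\nu_l-\nu_{l+1}).$$
By (c), $I_i\ge0$ for the lower index and $I_i\le0$ for the upper index. On the other hand, (a), (b) and (4) give, with $T=T_\rho$,
$$\sum_iI_i=-\rho\sum_jw_j\pi_j'(\rho)+E\Big[w_T\frac{N(t_T)-mt_T}{1-t_T};\ T<\infty\Big].$$
Finally, $N(t_T)\le T$ for the lower index and $N(t_T)\ge T$ for the upper index. ∎

The next lemma is the weighted reflection principle. Up to a reversal of time, $1/L_j$ below is the likelihood ratio in Reeve (2024). The idea that a single such ratio controls a whole line also comes from that paper.

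**Lemma 2.** *Let $0<z<c<1$, $\Delta=\log\{\omega(c)/\omega(z)\}$ and $b=\Delta V(c)/(c-z)$. Suppose that $c_j=c+b(j/m-z)$ lies in $(0,1)$ for $j\in\mathcal J$, and put $w_j=1/\omega(c_j)$. Then the lower index satisfies*
$$E\,w_{T_1}\le e^{-m\,\mathrm{kl}(z,c)}\,E\,w_{T_{z/c}}.$$

*Proof.* For $0<\rho\le1$, let
$$L_j(\rho)=\rho^{-j}\Big(\frac{1-c_j}{1-\rho c_j}\Big)^{m-j},\qquad\bar L_j=\max_{l\in\mathcal J,\ l\ge j}L_l.$$
Then $L_j(1)=1$ and $\rho L_j'=d_jL_j$. Writing $c_j=b_0+bj/m$, we have
$$d_j(\rho)=\frac mb\{b_0+(b_0+b-1/\rho)\,\omega(\rho c_j)\}.$$

If $b_0+b\ge1/\rho$, then $d_j$ is non-decreasing in $j$ throughout $[\rho,1]$. Hence $L_j(\rho)$ is non-increasing in $j$, and $\bar L_j=L_j$ there. Otherwise, $d_l(\rho)\le d_j(\rho)$ for $l\ge j$. In both cases $\rho\bar L_j'\le d_j\bar L_j$ almost everywhere.

The weights $w_j\bar L_j(\rho)$ satisfy the hypothesis of lemma 1, because $w_j\omega(\rho c_j)=\rho(1-c_j)/(1-\rho c_j)$ is non-increasing in $j$. By (3) and the product rule, $\sum_jw_j\bar L_j(\rho)\pi_j(\rho)$ is non-increasing in $\rho$. Thus
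$$E\,w_{T_1}\le\max_jL_j(\rho)\ E\,w_{T_\rho}.$$

Take $\rho=z/c$, and let $\Omega(x,t)=\mathrm{kl}(x,t)-\mathrm{kl}(x,\rho t)$, so that $L_j=e^{-m\Omega(j/m,c_j)}$. The inequality $\Omega(x,t)\ge\mathrm{kl}(z,c)$ is equivalent to
$$1-x\ \ge\ \frac{\mathrm{kl}(z,c)-\log\rho}{\log(1/\rho-t)-\log(1-t)}.\tag{5}$$
The right side is a positive multiple of $\int_0^1(1/\rho-t)^\theta(1-t)^{1-\theta}d\theta$, so it is concave in $t$.

At $(z,c)$, the functions $\Omega$ and $\mathrm{kl}$ have the same value and the same gradient, namely $(-\Delta,(c-z)/V(c))$. The line $t=c+b(x-z)$ is therefore tangent there to the curve of equality in (5). By concavity, (5) holds along the line. Hence $L_j\le e^{-m\,\mathrm{kl}(z,c)}$ for all $j$. ∎

Now fix $\varepsilon$. For $c\in(\varepsilon,1)$, put $z=c-\varepsilon$, $K=\mathrm{kl}(z,c)$ and $s=\log\omega(c)$, and define $\Delta$ and $b$ as in lemma 2.

**Lemma 3.** *The slope $b$ is strictly decreasing in $c$. It equals 1 at a point $c_*\in(1/2,(1+\varepsilon)/2)$, where $K=K_\varepsilon$. With $z_*$ and $s_*$ the corresponding values,*
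$$\int_{s_*}^\infty e^{-mK}ds\le\Big(\frac3{2\lambda}+\frac1{\lambda^2}\Big)e^{-mK_\varepsilon},\qquad\kappa:=\frac{V(z_*)}{(1-c_*)^2}\le2.$$

*Proof.* Differentiation gives
$$\frac{dK}{ds}=\varepsilon(1-b),\qquad\frac{d\log b}{ds}=-\varepsilon+(z+c-1)\Big(\frac{\varepsilon}{\Delta V(z)}-1\Big).$$
Here $\varepsilon/\Delta$ is the harmonic mean of $V$ over $[z,c]$. The last product is therefore non-positive if $z+c\le1$ or $z\ge1/2$.

In the remaining case, $g=1-2z$ satisfies $0<g<\varepsilon<(1+g)/2$. Since $\varepsilon/\Delta\le1/4$, the product is at most
$$\frac{(\varepsilon-g)g^2}{1-g^2}\le\frac{\varepsilon g^2}{(1+g)^2}\le\frac\varepsilon4.$$
Thus $d\log b/ds\le-3\varepsilon/4$ everywhere.

Also, $b\to\infty$ as $c\downarrow\varepsilon$. The harmonic mean representation gives $b>1$ for $c\le1/2$, and $b<1$ for $c\ge(1+\varepsilon)/2$. This proves the statements about $c_*$.

For $x=3(s-s_*)/4\ge0$, we obtain $1-b\ge1-e^{-\varepsilon x}\ge\varepsilon(1-e^{-x})$. Therefore
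$$m(K-K_\varepsilon)\ge\Lambda h,\qquad\text{where }\Lambda=4\lambda^2/3,\quad h=x-1+e^{-x}.$$
With $y=1-e^{-x}$, we have $h\ge y^2/2$ and $dx=dy+dh$. It follows that
$$\int_{s_*}^\infty e^{-m(K-K_\varepsilon)}ds\le\frac43\Big(\sqrt{\frac\pi{2\Lambda}}+\frac1\Lambda\Big)=\frac{\sqrt{2\pi/3}}\lambda+\frac1{\lambda^2},$$
and $\sqrt{2\pi/3}<3/2$.

For the bound on $\kappa$, use the identities $z(1-c)=\varepsilon/(e^\Delta-1)$ and $c(1-z)=\varepsilon e^\Delta/(e^\Delta-1)$. At $c_*$ we also have $V(c_*)=\varepsilon/\Delta$. Hence
$$1-c_*=\frac1\Delta-\frac1{e^\Delta-1},\qquad\kappa=\frac{\omega(c_*)\Delta^2}{2\cosh\Delta-2}\le\frac{\omega(c_*)}{1+\Delta^2/12}.$$
The inequality $e^\Delta-1\ge\Delta+\Delta^2/2+\Delta^3/6$ gives
$$\omega(c_*)\le\frac{3+2\Delta+\Delta^2}{3+\Delta}\le2+\frac{\Delta^2}6,$$
so $\kappa\le2$. ∎

We now prove the theorem. The vector $(1-p_i)$ is also uniform and NRD, so it is enough to treat $D^-$.

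Let $c_j=j/m+\varepsilon$ for all $j\ge0$ with $c_j<1$, and let $w_j=1/\omega(c_j)$. Write $T=T_1$ for the lower index. The event $D^->\varepsilon$ implies $T<\infty$.

*Step 1: the weighted crossing probability.* Our boundary is the line of lemma 2 at $(z_*,c_*)$. Put $H(\rho)=E\,w_{T_\rho}$ and $\rho_*=z_*/c_*$. Then $H(1)\le e^{-mK_\varepsilon}H(\rho_*)$.

To bound $H(\rho_*)$, let $0<\rho\le\rho_*$, $r=1-\rho$ and $v=r/\varepsilon-1>0$. Since $w/(w+r)$ increases with $w$,
$$w_jd_j=m\varepsilon\frac{w_j}{w_j+r}(w_j-v)\ge m\varepsilon\frac v{v+r}(w_j-v).$$
The inequality also holds for the weight 0 at $j=\infty$. Lemma 1 gives
$$\rho(H-v)'\le\frac\rho\varepsilon-m\varepsilon\frac v{v+r}(H-v).$$

The right side is non-positive whenever $H-v\ge\rho(1+r/v)/\lambda^2$, and this level increases with $\rho$. Moreover, $\limsup_{\rho\downarrow0}(H-v)\le0$, because $w_j\le1/\varepsilon-1$. So on $(0,\rho_*]$ the function $H-v$ never exceeds the value of that level at $\rho_*$.

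At $\rho_*$ we have $v=1/\omega(c_*)$ and $1+r/v=(1-z_*)/(1-c_*)$. Consequently,
$$\omega(c_*)\,E\,w_T\le(1+\kappa/\lambda^2)e^{-mK_\varepsilon}.\tag{6}$$

*Step 2: late crossings.* Fix $c>c_*$, and let $z=c-\varepsilon$. Apply lemma 2 to the line $\tilde c_j=c+b(j/m-z)$, restricted to those $j$ with $j/m\ge z$ and $c_j<1$.

Since $b<1$, we have $c\le\tilde c_j\le c_j$. On the event $\{T<\infty,\ c_T>c\}$, the lower index for this line at $\rho=1$ is at most $T$, and its weight is at least $w_T$. All weights on this line are at most $1/\omega(c)$. Lemma 2 therefore gives
$$E[w_T;\ T<\infty,\ c_T>c]\le\frac{e^{-m\,\mathrm{kl}(c-\varepsilon,c)}}{\omega(c)}.\tag{7}$$

*Step 3: removing the weight.* On $\{T<\infty\}$ we have $w_T\,\omega(c_T)=1$. By (6) and (7),
$$\begin{aligned}\Pr(T<\infty)&\le\omega(c_*)E\,w_T+\int_{c_*}^1E[w_T;\ T<\infty,\ c_T>c]\,d\omega(c)\\&\le(1+\kappa/\lambda^2)e^{-mK_\varepsilon}+\int_{s_*}^\infty e^{-mK}ds.\end{aligned}$$
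Lemma 3 now yields (2).

The factor in (2) is less than 6 for $\lambda\ge0.945$. For smaller $\lambda$, we have $6e^{-2\lambda^2}>1$. This proves the last assertion. ∎

## Appendix B

### Proof of theorem 2

Keep $T$, $c_j$ and $w_j$ from the end of appendix A, with $\varepsilon=\lambda/\sqrt m$ and $m$ large. Lemma 3 gives $c_*=1/2+O(\varepsilon)$, so $\kappa=1+O(\varepsilon)$. By (6),
$$E\,w_T\le\{1+\lambda^{-2}+O(m^{-1/2})\}e^{-2\lambda^2}.\tag{8}$$

We prove the same estimate in reversed time. Let $S_\rho$ be the upper index for the sample $(1-p_i)$ and the boundary $q_j=j/m-\varepsilon$, restricted to $0<q_j\le2/3$. Define
$$g(\rho)=E\Big[\Big(\frac1{\rho q_{S_\rho}}-1\Big)_+;\ S_\rho<\infty\Big].$$

Suppose $T<\infty$. If $c_T<1/3$, then $w_T>2$. Otherwise $S_1\le m-T$, so $1/\omega(q_{S_1})\ge\omega(c_T)=1/w_T$. Since $w+1/w\ge2$,
$$\Pr(T<\infty)\le\tfrac12\{E\,w_T+g(1)\}.\tag{9}$$

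Put $\rho=1+\theta/\sqrt m$ for $0\le\theta\le2\lambda$, and use the weights
$$u_j(\theta)=\frac{\exp\{-\lambda\theta-(\lambda\theta-\theta^2/2)\,\omega(q_j)\}}{\omega(\rho q_j)}.$$
They satisfy the hypothesis of lemma 1. For this boundary, uniformly in $j$ and $\theta$,
$$-\frac{d_j}{\rho\sqrt m}=\lambda+(\lambda-\theta)\,\omega(q_j)+O(m^{-1/2})=-\frac{\partial\log u_j}{\partial\theta}+O(m^{-1/2}).$$
The upper version of lemma 1 shows that $A(\theta)=E\,u_{S_\rho}(\theta)$ satisfies $A'\ge-O(m^{-1/2})A$. Integrating over $[0,2\lambda]$ gives
$$g(1)\le\{1+O(m^{-1/2})\}e^{-2\lambda^2}g(1+2\varepsilon).\tag{10}$$

For $\rho\ge1+2\varepsilon$, apply lemma 1 with the weights $u_j=1/(\rho q_j)-1$. Discard each index when its weight reaches zero. The function $g$ is continuous at these finitely many points. With $k=m\varepsilon>1$,
$$\rho\,\partial_\rho u_j-u_jd_j=(k-1)u_j-(m-m/\rho-k+1).$$
The last bracket is non-negative when $\varepsilon\le1/2$. Therefore
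$$\rho g'\ge(k-1)g-(m-m/\rho-k+1).$$
Multiply by $\rho^{-k}$ and integrate from $1+2\varepsilon$ to infinity. Since $g$ vanishes for large $\rho$,
$$g(1+2\varepsilon)\le\frac m{k(k-1)}+\frac2{1+2\varepsilon}-1=1+\lambda^{-2}+O(m^{-1/2}).$$
Together with (8), (9) and (10), this proves the result for $D^-$. The result for $D^+$ follows by symmetry. ∎

## Appendix C

### Proof of proposition 1

Fix an integer $R$. Let $\xi_1,\dots,\xi_m,W_1,\dots,W_R$ be independent standard normals, and let $\bar\xi$ be the mean of the $\xi_i$. Put
$$Y_{ik}=\xi_i-\bar\xi+W_k/\sqrt m,\qquad J_i=\min\{k\le R:Y_{ik}\le k/R\},$$
with $J_i=R+1$ if the set is empty. Each $Y_{ik}$ is standard normal, and for $i\ne l$,
$$\operatorname{cov}(Y_{ik},Y_{lk'})=(1_{\{k=k'\}}-1)/m\le0.$$

If two jointly normal vectors have non-positive cross-covariances, then bounded non-decreasing functions of them have non-positive covariance (Joag-Dev *et al.*, 1983). Each $J_i$ is non-decreasing in $(Y_{ik})_k$, so the $J_i$ are negatively associated.

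Let $t_k=\Pr(J_1\le k)$, and draw $p_i$ uniformly from $(t_{J_i-1},t_{J_i}]$ using independent randomizations. The $p_i$ are uniform and negatively associated.

Let $m\to\infty$ with $R$ fixed. Outside an event of exponentially small probability, the numbers $k/R-W_k/\sqrt m$ increase with $k$. When they do, $\{p_i\le t_k\}=\{Y_{ik}\le k/R\}$. In particular, $t_k=\Phi(k/R)+o(m^{-1/2})$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density.

Given $W$, the indicators $1_{\{Y_{ik}\le k/R\}}$, $i\le m$, are non-positively correlated. Their average therefore has conditional variance at most $1/(4m)$. Its conditional mean is
$$\Phi(k/R)-\phi(k/R)W_k/\sqrt m+o(m^{-1/2}).$$
Choose $k$ to minimize $W_k$. For every $B>0$, Chebyshev's inequality gives
$$\liminf_{m\to\infty}\Pr(D^+>\lambda/\sqrt m)\ge\Pr\Big(-\phi(1)\min_{k\le R}W_k>\lambda+B\Big)-\frac1{4B^2}.$$
Letting $R\to\infty$ and then $B\to\infty$ completes the proof. ∎
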